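\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bv}[1]{\bm{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Proper Orthogonal Decomposition Beyond the Sampling Error\\ in One Random-Order Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the proper orthogonal decomposition (POD) of an $m\times n$ matrix can be computed when each column is seen once, in random order, and only a few vectors are stored. Errors are measured against the exact SVD of the whole matrix. Suppose that mode $k$ is followed by a relative gap $\gamma$ and that every column has energy at most $\mu\sigma_k^2$, and let $\delta=k\mu/\gamma^2$. Typically $\delta$ is of order $1/n$, and sampling gives an error of order $\sqrt\delta$. We propose an algorithm that stores $O(k)$ vectors and essentially squares this error. Let $\ell=\log(2k)\log(m+n)$. If $\gamma$ and $\mu$ are given and $\delta\ell^2$ is below an absolute constant, then with probability $0.99$ the dominant subspace has error $O(\delta\sqrt\ell)$. We also bound the errors of the singular values and of the individual modes. For $k=1$ and $\mu$ of order $m/n$, we show that the rate is optimal, including the factor $\sqrt{\log n}$, among algorithms with at most $m^2/5$ bits of memory, provided $\gamma\le1/4$, $m\ge\log n$ and $\delta\le n^{-\Omega(1)}$. The upper bound is proved in exact arithmetic, while the lower bound counts bits.
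\end{abstract}

\section{Introduction}
The POD modes of a collection of snapshots are the dominant left singular vectors of the matrix that has the snapshots as columns. Large simulations and image collections give matrices that cannot be held in memory, and reading them repeatedly is expensive. Charumathi, Ramakrishna and Vasudevan \cite{CRV} compute the modes by sampling blocks of columns and merging each block into a truncated SVD. They judge the result by its angles to the exact modes. In several of their experiments nearly every column is eventually sampled, and for a matrix larger than the RAM they use a single pass. This suggests a basic question. A sampling error is unavoidable while many columns remain unseen. Must it persist after all of them have been seen, if only a few vectors could be kept?

Our notation is as follows. The matrix $A$ is $m\times n$, with columns $\bv a_j$, singular values $\sigma_i$ and left singular vectors $\bv u_i$. Its best rank-$k$ approximation is $A_k=U_k\Sigma_kV_k^T$, where $1\le k<\min(m,n)$. Computed quantities carry a tilde. The mode angle $\theta_i$ is the angle between the lines spanned by $\bv u_i$ and $\tilde{\bv u}_i$, and $\phi_1,\dots,\phi_k$ are the principal angles between $U_k$ and $\tilde U_k$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Frobenius or Euclidean norm. Logarithms are to base 2. The letter $C$ denotes an absolute constant that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

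The matrix is described by two numbers $\gamma\in(0,1]$ and $\mu$ such that $\sigma_k>0$ and
\begin{equation}\label{eq:hyp}
\sigma_{k+1}^2\le(1-\gamma)\sigma_k^2,\qquad
|\Sigma_k^{-1}U_k^T\bv a_j|^2+\frac{|\bv a_j-U_kU_k^T\bv a_j|^2}{\sigma_k^2}\le\mu\quad\text{for all }j.
\end{equation}
The second condition bounds a leverage score plus a residual. It holds, in particular, if $|\bv a_j|^2\le\mu\sigma_k^2$ for all $j$. We set
\begin{equation}\label{eq:delta}
\delta=\frac{k\mu}{\gamma^2},\qquad \ell=\log(2k)\log(m+n).
\end{equation}
The left side of the second condition has average $(k+|A-A_k|^2/\sigma_k^2)/n$. So $\delta$ is of order $1/n$ when the columns are comparable and the shape of the spectrum is fixed.

One-pass methods with little memory fall into three groups: those that sample columns \cite{DKM}, those that merge and compress \cite{IO,VR,GLPW}, and stochastic power methods \cite{JJKNS,AL,HNW,KW}. With $O(k)$ vectors, the best error bounds known to us decay like $n^{-1/2}$. In this paper we obtain the following for columns that arrive in uniformly random order.
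\begin{enumerate}
\item For every matrix satisfying \eqref{eq:hyp} with $\delta\ell^2$ below an absolute constant, one pass with $O(k)$ vectors gives the dominant subspace to accuracy $O(\delta\sqrt\ell)$ with probability $0.99$ (Theorem~\ref{thm:up}). The algorithm is given $n,k,\gamma,\mu$. It needs no initial guess, and the bound does not involve $\sigma_1/\sigma_k$.
\item The same pass gives each of the $k$ modes to within $O(\delta\sqrt\ell)$ divided by its relative separation from the other $k-1$. Modes can therefore be told apart at separations far below the sampling error.
\item For $k=1$, $\gamma\le1/4$ and $Cm/\gamma^2\le n\le2^m$, every algorithm with at most $m^2/5$ bits of memory errs by $\Omega(\delta\sqrt{\log(1/\delta)})$, with constant probability, on some matrix with $\mu=O(m/n)$ (Theorem~\ref{thm:low}).
\end{enumerate}
When $\delta$ is polynomially small in $n$, the two bounds for the leading mode agree up to a constant. Both are of order $m\sqrt{\log n}/(n\gamma^2)$. Thus a constant number of vectors attains the rate, and a constant fraction of $m^2$ bits cannot improve it.

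Section~\ref{sec:prev} reviews existing guarantees. Section~\ref{sec:alg} presents the algorithm and analyses its error. Section~\ref{sec:res} contains the two theorems, and Section~\ref{sec:con} concludes. Appendix~\ref{app} analyses the starting procedure.

\section{Existing algorithms and motivation}\label{sec:prev}
The relevant guarantees can be summarised as follows.
\begin{enumerate}
\item For merge-and-truncate with $P$ blocks and stored rank $r$, \cite{CRV} bounds the spectral reconstruction error by $(2^{P+1}-3)\sigma_{r+1}$. Frequent Directions \cite{GLPW} approximates $AA^T$ to within $|A-A_k|^2/(r-k)$. Relative to the spectrum, neither bound improves as snapshots are added.
\item Oja's algorithm on $n$ independent samples has error of order $\sqrt\delta$, up to logarithms and powers of $\sigma_1/\sigma_k$ \cite{JJKNS,AL,HNW}. This is the accuracy of the SVD of a sample, regarded as an estimate for the population. Recent work removes the gap assumption \cite{GKTY}.
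\item For a fixed matrix in random order, with $k=1$, $\sigma_1\ge2\sigma_2$ and comparable column norms, Kacham and Woodruff \cite[Theorem 2.6]{KW} obtain $\sin\theta_1\lesssim\mu^{1/8}$ up to logarithms. They also show that, in general, high accuracy requires memory proportional to the number of heavy columns.
\item Averaging and variance reduction let a streaming estimator match a batch estimator in the leading term of its statistical error \cite{FGKS,TFBJ,ROOT}. The variance-reduced PCA algorithm of Shamir \cite{Sha} converges to the exact modes, but it uses repeated passes.
\end{enumerate}
Quadratic memory is known to be necessary for some streaming linear algebra problems \cite{DKS}. We know of no earlier published result that identifies the best accuracy of the modes below that amount of memory.

A heuristic argument indicates what must be changed. A pass can accumulate $\sum_j\bv a_j\bv a_j^TW$, but the basis $W$ changes along the way. Early columns are then multiplied by an outdated basis, and their contribution has to be corrected with later columns. At the other end, the last columns move the modes, and the power iteration needs fresh columns to follow this movement. Blocks must therefore grow at the beginning of the pass and shrink at the end.

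Our correction is a block form of the recursive estimator of SARAH \cite{SARAH} and ROOT-SGD \cite{ROOT}. The final step is a Nystr\"om approximation, as in \cite{TYUC}. The new ingredients are the two-sided block schedule, a second-order analysis against the exact SVD under sampling without replacement, a short starting phase and the lower bound.

\section{Proposed Iterative Sampling and Correction Algorithm (ISCA)}\label{sec:alg}
The algorithm has three stages.
\begin{enumerate}
\item A few columns are used to find a rough orthonormal basis $Q$.
\item Each further block $D_i$ is merged into a matrix $Y_i$. This matrix approximates the product of the current basis $W_i$ with the sum of $\bv a_j\bv a_j^T$ over all blocks merged so far. A power step gives the next basis.
\item The modes and singular values are extracted from the last pair $(W_P,Y_P)$.
\end{enumerate}
Algorithm~\ref{alg} gives the details. Here $\orth(X)$ is an orthonormal $m\times k$ matrix whose range contains that of $X$. A product $DD^TX$ is accumulated column by column, so no block is stored. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. After that, $\delta\ell^2$ is assumed sufficiently small.

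\begin{algorithm}[htbp]
\caption{ISCA. Inputs: the columns of $A$ in uniformly random order, and $n,k,\gamma,\mu$.}\label{alg}
\begin{algorithmic}[1]
\Procedure{ISCA}{}
\State $s\gets\lceil C_3n\delta\ell\rceil$; $Q\gets\Call{Start}{}$; skip any remaining columns among the first $s$
\State $Y_0\gets0$; $W_0,W_1\gets Q$; $t_0\gets0$; $c_1\gets s$
\For{$i=1,2,\dots$}
\State $D_i\gets$ next $c_i$ columns; $t_i\gets t_{i-1}+c_i$; $r_i\gets n-s-t_i$
\State $Y_i\gets Y_{i-1}+c_i^{-1}D_iD_i^T(t_iW_i-t_{i-1}W_{i-1})$ \Comment{merge and correct}
\State \textbf{if} $r_i\le2s$ \textbf{then} $P\gets i$ and leave the loop
\State $W_{i+1}\gets Y_i(Q^TY_i)^{-1}$; $c_{i+1}\gets\lceil\gamma\min(t_i,r_i)/100\rceil$
\EndFor
\State $\tilde S\gets\frac{n}{2t_P}Y_P\left[(W_P^TY_P)^{-1}+(Y_P^TW_P)^{-1}\right]Y_P^T$ \Comment{kept in factored form}
\State \textbf{return} the $k$ leading eigenpairs $(\tilde\sigma_i^2,\tilde{\bv u}_i)$ of $\tilde S$
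\EndProcedure
\Procedure{Start}{}
\State $L\gets\lceil C_1\log(2k)/\gamma\rceil$; $c\gets\lceil C_2kn\mu L\rceil$; $q\gets\lceil\log(m+n)/\log(2k)\rceil$
\State $Q_0\gets\orth(\Omega_0)$, with $\Omega_0$ an $m\times k$ standard Gaussian matrix
\For{$j=1,\dots,q$}
\State multiply $Q_{j-1}$ by $DD^T/c$ for each of the next $L$ blocks $D$ of $c$ columns
\State $Q_j'\gets\orth$ of the result
\State $Q_j\gets\orth([\,Q_{j-1}\ Q_j'\,]\Omega_j)$, with $\Omega_j$ a $2k\times k$ standard Gaussian matrix
\EndFor
\State draw $i$ uniformly from $\{1,\dots,L\}$; multiply $Q_q'$ by $DD^T/c$ for each of the next $i$ blocks
\State \textbf{return} $\orth$ of the result
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Sampling strategy}
The algorithm commutes, in distribution, with rotations and scaling. For the analysis we may therefore assume that
\[
AA^T/n=\diag(\Lambda,\Lambda_\perp),\qquad \Lambda\succeq I_k,\qquad 0\preceq\Lambda_\perp\preceq(1-\gamma)I,\qquad \sigma_k^2=n.
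\]
Let $[\,U\ U_\perp]=I_m$, where $U$ has $k$ columns. Put
\[
\Gamma=\diag(\Lambda,I),\qquad \bv x_j=\Gamma^{-1/2}\bv a_j,\qquad \rho=n\mu,\qquad \nu=n\delta=k\rho/\gamma^2 .
\]
Then $|\bv x_j|^2\le\rho$, and the average of $\bv x_j\bv x_j^T$ is $M=\diag(I,\Lambda_\perp)$. In particular, $\rho\ge k$.

Let $H(t)$ be the average of $\bv x_j\bv x_j^T-M$ over the columns after position $t$. Let $F(t)$ be its sum over the $t$ positions that follow position $s$.

\begin{lemma}\label{lem:samp}
\begin{enumerate}[label=(\alph*)]
\item Let $M'$ be the average of $\bv x_j\bv x_j^T$ over positions $t+1,\dots,t+c$, where $t+c<n$, and let $G=M'-M-H(t)$. Then $H(t+c)=H(t)-cG/(n-t-c)$. Given the first $t$ columns, $\Ex G=0$. If moreover $\|H(t)\|\le1$, then $\Ex|GX|^2\le2\rho|X|^2/c$ for every fixed $X$.
\item If $\rho\log(2m)\le r\le n$, then $\Pr(\max_{t\le n-r}\|H(t)\|>h)\lesssim h^{-1}\sqrt{\rho\log(2m)/r}$.
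\item $\Ex|F(t)U|^2\le k\rho\min(t,n-t)$ and $\Ex\max_{t\ge s}|F(t)U/t|^2\le4k\rho/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity in (a) follows by removing the block from the unread columns. Sampling without replacement does not increase the variance of a mean. Hence $\Ex|GX|^2\le(\rho/c)\tr X^T(M+H(t))X$, which proves (a).

By (a), $H(t)$ is a martingale. Doob's inequality bounds the probability in (b) by $\Ex\|H(n-r)\|/h$. This expectation can only increase if the $r$ columns are drawn with replacement \cite{GN}. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro} states that a sum of independent centred symmetric $m\times m$ matrices $X_j$ has expected norm $O(\sqrt{v\log(2m)}+b\log(2m))$, where $\|X_j\|\le b$ and $v=\|\sum\Ex X_j^2\|$. Taking $b=\rho$ and $v\le r\rho$ gives (b).

For (c), a single term has variance at most $\rho\tr U^TMU=k\rho$, and the sum over a set is minus the sum over its complement. The running means $F(t)/t$ form a reverse martingale, so Doob's inequality gives the last claim.
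\end{proof}

We also record the properties of the block schedule. We have $C_3\nu\ell\le s\le2C_3\nu\ell$ and $s\le n/10$. For $1\le i\le P$, put $h_i=\min(t_i,r_i)$ and $w_i=t_i^2/h_i$. Then $h_i\ge s$, and $\gamma h_i/100\le c_{i+1}\le\gamma h_i/50$ for $i<P$. So $h_i$ first grows and then decays geometrically, and
\begin{equation}\label{eq:sched}
P\lesssim\frac{\log n}{\gamma},\qquad \sum_i\frac1{h_i}\lesssim\frac1{\gamma s},\qquad
1\le\frac{w_{i+1}}{w_i}\le1+\frac{\gamma}{10},\qquad w_1=s,\qquad w_P\ge\frac{n^2}{8s}.
\end{equation}

\subsection{Merge and correct operation}
For an $m\times k$ matrix $X$ with $U^TX$ invertible, let $\tan X=U_\perp^TX(U^TX)^{-1}$. It depends only on the range of $X$. On $(m-k)\times k$ matrices, define
\[
\cK T=\Lambda_\perp T\Lambda^{-1},\qquad \cL=I-\cK,\qquad \cE(T)=\langle T,\cL T\rangle .
\]
The operator $\cK$ multiplies each entry by a number in $[0,1-\gamma]$. Therefore
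\begin{equation}\label{eq:K}
|\cK T|^2\le|T|^2-\cE(T),\qquad \gamma|T|^2\le\cE(T)\le|\cL T|^2/\gamma,\qquad \gamma|T|\le|\cL T|.
\end{equation}

\begin{lemma}[perturbed power step]\label{lem:step}
Let $|T|\le1$, and let $N$ be $m\times k$ with $|N|\le1/2$. Put $N'=U^TN$ and $N^\circ=[\,-\Lambda_\perp T\ \ I\,]N$. Then
\[
M\st IT+N=\st I\Theta(I+N'),\qquad |\Theta-\Lambda_\perp T|\le3|N|,\qquad |\Theta-\Lambda_\perp T-N^\circ|\le3|N|^2 .
\]
After multiplication by $\Gamma$, this matrix has tangent $\Theta\Lambda^{-1}$.
\end{lemma}
\begin{proof}
Direct calculation gives $\Theta=\Lambda_\perp T+N^\circ(I+N')^{-1}$. Now use $|N^\circ|\le\sqrt2|N|$ and $\|(I+N')^{-1}\|\le2$.
\end{proof}

The following property of the starting basis is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:start}
\textsc{Start} reads $O(\nu\ell)$ columns. With probability at least $0.995$, the matrix $B=\tan(\Gamma^{-1/2}Q)$ exists and satisfies $|B|\le1/2$ and $\cE(B\Lambda^{-1})\le\gamma$.
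\end{proposition}

Suppose that \textsc{Start} succeeds, and write $\Gamma^{-1/2}Q=\left[\begin{smallmatrix}I\\B\end{smallmatrix}\right]R$. We change variables to
\[
V_i=\Gamma^{1/2}W_iR^T,\qquad \hat Y_i=\Gamma^{-1/2}Y_iR^T,\qquad T_i=\tan V_i,\qquad E_i=V_i-U .
\]
Thus $T_1=B\Lambda^{-1}$. The normalisation $Q^TW_i=I$ becomes $[\,I\ B^T]V_i=I$, so
\[
V_i=V(T_i),\qquad V(T)=\st IT(I+B^TT)^{-1},\qquad V(0)=U .
\]
For $|T|,|T'|\le1$, the inverses have norm at most 2, and the resolvent identity gives
\begin{equation}\label{eq:lip}
|V(T)-V(T')|\le(2+2\sqrt2)|T-T'|\le5|T-T'| .
\end{equation}

Let $M_i$ and $G_i$ be the matrices of Lemma~\ref{lem:samp}(a) for the block $D_i$. Put $H_i=H(s+t_i)$ and $F_i=F(t_i)$. The merge reads $\hat Y_i=\hat Y_{i-1}+M_i(t_iV_i-t_{i-1}V_{i-1})$, and $T_{i+1}=\tan(\Gamma\hat Y_i)$. With $\Delta_l=t_lE_l-t_{l-1}E_{l-1}$, the error of the merged product is
\[
N_i:=\hat Y_i-t_iMV_i=F_iU+\sum_{l\le i}(G_l+H_{l-1})\Delta_l .
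\]
The terms $H_{l-1}\Delta_l$ are the bias caused by sampling without replacement. They can be summed by parts. Since $H_l=H_{l-1}-c_lG_l/r_l$,
\[
H_{l-1}\Delta_l=t_lH_lE_l-t_{l-1}H_{l-1}E_{l-1}+\frac{c_lt_l}{r_l}G_lE_l .
\]
This gives the central identity
\begin{equation}\label{eq:id}
N_i=F_iU+t_iH_iE_i+\sum_{l\le i}G_l\Big(\Delta_l+\frac{c_lt_l}{r_l}E_l\Big).
\end{equation}
The first term is the ordinary sampling error, which shrinks again as the columns are exhausted. The second will be absorbed by the contraction of the power step. The third is a martingale, since $E_l$ is known before block $l$ is read. Each of its terms is a product of two errors.

\subsubsection{Error analysis for a series of merges}
\begin{proposition}\label{prop:main}
With probability at least $0.99$, the loop in Algorithm~\ref{alg} is well defined and $|T_P|+|N_P|/t_P\lesssim\delta\sqrt\ell$.
\end{proposition}
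\begin{proof}
Until the last paragraph, implied constants do not depend on $C_3$. Let $\one_0$ indicate that \textsc{Start} succeeded and $\|H_0\|\le\gamma/50$. Define recursively
\[
Z_i=\sum_{l\le i}\one_{l-1}G_l\Big(\Delta_l+\frac{c_lt_l}{r_l}E_l\Big),\qquad
\eta_i=\frac{|F_iU+Z_i|}{t_i},\qquad
\one_i=\one_{i-1}\one\Big\{\|H_i\|\le\frac\gamma{50},\ \eta_i\le\frac\gamma{10}\Big\}.
\]

\emph{One step.} Suppose that $\one_i=1$ and $|T_i|\le1$. By \eqref{eq:lip} and \eqref{eq:id},
\begin{equation}\label{eq:N}
|N_i|/t_i\le\eta_i+\gamma|T_i|/10\le1/5 .
\end{equation}
Apply Lemma~\ref{lem:step} with $N=N_i(I+B^TT_i)/t_i$, which has norm at most $\frac32|N_i|/t_i$. It gives
\begin{equation}\label{eq:rec}
T_{i+1}=\cK T_i+\xi_i,\qquad |\xi_i|\le\tfrac\gamma2|T_i|+5\eta_i,\qquad
|T_{i+1}|\le(1-\tfrac\gamma2)|T_i|+5\eta_i\le1 .
\end{equation}
In particular, $I+B^TT_{i+1}$ is invertible, and hence so is $Q^TY_i$. By induction, \eqref{eq:N} and \eqref{eq:rec} hold whenever $\one_i=1$.

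\emph{Total movement of the basis.} Put $g_i=|\cL T_i|$ and $\cE_i=\cE(T_i)$. We have $T_{i+1}-T_i=\xi_i-\cL T_i$ and $\cL\preceq I$. Expanding the quadratic form and using \eqref{eq:K},
\[
\cE_{i+1}\le\cE_i-g_i^2+|\xi_i|^2\le\cE_i-g_i^2/2+50\eta_i^2 .
\]
Set $w_0=w_1$. By \eqref{eq:sched} and \eqref{eq:K}, $w_i\cE_i\le w_{i-1}\cE_i+w_ig_i^2/10$. Therefore
\[
w_i\cE_{i+1}\le w_{i-1}\cE_i-0.4\,w_ig_i^2+50\,w_i\eta_i^2 .
\]
The indices with $\one_i=1$ form an initial segment. Summing over it and using $\cE_1\le\gamma$,
\begin{equation}\label{eq:move}
\sum_{1\le i<P}\one_iw_ig_i^2\lesssim s\gamma+\sum_{1\le i<P}w_i\eta_i^2 .
\end{equation}

\emph{The martingale.} Let $z=\Ex|Z_P|^2$, which is finite. By Lemma~\ref{lem:samp}(a), the first block contributes $O(\rho s)$ to $z$. The coefficient of $G_{i+1}$ in $Z_P$ is $\one_i$ times
\[
t_i(E_{i+1}-E_i)+c_{i+1}(1+t_{i+1}/r_{i+1})E_{i+1}.
\]
Here $c_{i+1}(1+t_{i+1}/r_{i+1})\lesssim\gamma t_i$. By \eqref{eq:lip} and \eqref{eq:rec}, the coefficient has norm $O(t_i(g_i+\eta_i))$. Since $c_{i+1}\ge\gamma h_i/100$, Lemma~\ref{lem:samp}(a) and \eqref{eq:move} give
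\[
z\lesssim\rho s+\frac\rho\gamma\sum_{1\le i<P}w_i\Ex\eta_i^2 .
\]
Lemma~\ref{lem:samp}(c) and $n-t_i\le2r_i$ give $w_i\Ex\eta_i^2\lesssim k\rho+z/h_i$. So by \eqref{eq:sched},
\[
z\lesssim\rho s+\rho\nu\log n+(\nu/s)z .
\]
For large $C_3$ the last term can be absorbed, and $\nu\log n\le s$. We conclude that
\begin{equation}\label{eq:eta}
z\lesssim\rho s,\qquad \Ex\eta_i^2\lesssim k\rho/w_i .
\end{equation}

\emph{Failure probability.} By Lemma~\ref{lem:samp}(c) and Doob's inequality, $\Ex\max_i\eta_i^2\lesssim k\rho/s$. Hence some $\eta_i$ exceeds $\gamma/10$ with probability $O(\nu/s)=O(1/C_3)$. By Lemma~\ref{lem:samp}(b) with $r=s$, some $\|H_i\|$ exceeds $\gamma/50$ with probability $O(C_3^{-1/2})$. Fix $C_3$ so that both probabilities are below $0.001$ and \textsc{Start} reads at most $s$ columns. Then $\Pr(\one_P=1)\ge0.993$.

\emph{Final error.} Iterate the last inequality of \eqref{eq:rec}, and use \eqref{eq:eta} and $w_{i+1}/w_i\le1+\gamma/10$. This gives
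\[
\big(\Ex\,\one_P|T_P|^2\big)^{1/2}\lesssim\frac{w_1}{w_P}+\frac1\gamma\sqrt{\frac{k\rho}{w_P}}
\lesssim\frac{s^2}{n^2}+\frac{\sqrt{\nu s}}{n}\lesssim\delta^2\ell^2+\delta\sqrt\ell\lesssim\delta\sqrt\ell .
\]
By \eqref{eq:N} and \eqref{eq:eta}, the same bound holds for $|N_P|/t_P$. Markov's inequality completes the proof.
\end{proof}

\section{Results}\label{sec:res}
\subsection{Accuracy and runtime of the algorithm}
For $i\le k$, let $\gamma_i$ be the minimum of $|\sigma_i^2-\sigma_j^2|/\max(\sigma_i^2,\sigma_j^2)$ over $j\le k$, $j\ne i$. For $k=1$, set $\gamma_1=1$.

\begin{theorem}\label{thm:up}
There is an absolute constant $c_0>0$ with the following property. Let $A$ satisfy \eqref{eq:hyp} with $\delta\ell^2\le c_0$, and let its columns arrive in uniformly random order. In exact arithmetic, Algorithm~\ref{alg} stores $O(mk)$ numbers and uses $O(k\,\mathrm{nnz}(A)+mk^2\gamma^{-1}\log(m+n))$ arithmetic operations. With probability at least $0.99$, all of the following hold.
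\begin{enumerate}[label=(\alph*)]
\item $\big(\sum_i\sin^2\phi_i\big)^{1/2}\le|(I-\tilde U_k\tilde U_k^T)A_k|/\sigma_k\lesssim\delta\sqrt\ell$.
\item $|\tilde\sigma_i-\sigma_i|\lesssim\delta\sqrt\ell\,\sigma_i$ for every $i\le k$.
\item $\sin\theta_i\lesssim\delta\sqrt\ell/\gamma_i$ for every $i\le k$ with $\gamma_i>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each column costs $O(k)$ operations per nonzero. There are $O(\gamma^{-1}\log(m+n))$ blocks, each with an overhead of $O(mk^2)$. The eigenpairs of $\tilde S$ are obtained from a QR factorisation of $Y_P$.

Assume the conclusion of Proposition~\ref{prop:main}. Let $T=T_P$, and let $N,N',\Theta$ be as in the application of Lemma~\ref{lem:step} with $i=P$. Their norms are at most $\epsilon=C\delta\sqrt\ell$, which is small. The matrix $\tilde S$ is unchanged if $W_P$ and $Y_P$ are multiplied on the right by the same invertible matrix. We may thus take
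\[
W_P=\Gamma^{-1/2}\st IT,\qquad \frac{Y_P}{t_P}=X\Lambda^{1/2}(I+N'),\qquad X=\st I{\Theta\Lambda^{-1/2}} .
\]
Then $W_P^TY_P/t_P=(I+T^T\Theta)(I+N')$. Hence
\[
\tilde S/n=X\Lambda^{1/2}(I+O)\Lambda^{1/2}X^T,
\]
where $I+O$ is the symmetric part of $(I+T^T\Theta)^{-1}(I+N')^T$, so that $\|O\|\lesssim\epsilon$. In particular, $\tilde U_k$ spans the range of $X$. Part (a) follows from $|U\Lambda^{1/2}-X\Lambda^{1/2}|=|\Theta|$ and $\Lambda\succeq I$.

Let $\lambda_i=\sigma_i^2/n$, $\tilde\lambda_i=\tilde\sigma_i^2/n$ and $\bv z=X^T\tilde{\bv u}_i$. Then $\tilde{\bv u}_i=X(X^TX)^{-1}\bv z$ and
\[
\Lambda^{1/2}(I+O)\Lambda^{1/2}\bv z=\tilde\lambda_i(I+O')\bv z,\qquad O'=(X^TX)^{-1}-I,\qquad\|O'\|\le\epsilon^2 .
\]
The Rayleigh quotient of this pencil is within a factor $1+O(\epsilon)$ of that of $\Lambda$. The Courant--Fischer theorem gives (b).

For (c) we may assume $\gamma_i\ge C\epsilon$ with $C$ large, since the claim is otherwise trivial. We have $|\tilde{\bv u}_i-U\bv z|\lesssim\epsilon$ and $|\Lambda^{1/2}\bv z|^2\lesssim\lambda_i$. For $j\ne i$, row $j$ of the equation is
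\[
(\lambda_j-\tilde\lambda_i)z_j=-\sqrt{\lambda_j}\,(O\Lambda^{1/2}\bv z)_j+\tilde\lambda_i(O'\bv z)_j .
\]
The right side has modulus at most $\max(\lambda_i,\lambda_j)f_j$, where $|\bv f|\lesssim\epsilon$. By (b), $|\lambda_j-\tilde\lambda_i|\ge\gamma_i\max(\lambda_i,\lambda_j)/2$. Thus $\sum_{j\ne i}z_j^2\lesssim\epsilon^2/\gamma_i^2$, which proves (c).
\end{proof}

Only the gap after mode $k$ is needed to run the algorithm. Clusters among the first $k$ singular values, which were a main source of large mode angles in \cite{CRV}, enter only through (c), and only to the first power.

\subsection{Limit on the accuracy when the matrix cannot be stored}
We now allow any randomised algorithm whose state between consecutive columns has at most $m^2/5$ bits. It may know its position in the stream, use shared random bits free of charge, and perform arbitrary computations on the current column.

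\begin{theorem}\label{thm:low}
There is an absolute constant $C_0$ with the following property. Let $0<\gamma\le1/4$ and $C_0m/\gamma^2\le n\le2^m$. For every such algorithm there is an $m\times n$ matrix with
\[
\sigma_2^2\le(1-\gamma)\sigma_1^2,\qquad \max_j|\bv a_j|^2\le\frac{C_0m}{n}\,\sigma_1^2,
\]
on which, with probability at least $1/20$ over the order of the columns and the random bits,
\[
\sin\theta_1\ge\frac1{C_0}\,\frac{m}{n\gamma^2}\sqrt{\log\frac{n\gamma^2}{m}} .
\]
\end{theorem}

The proof builds two matrices that lead to the same memory states but have different leading modes. It uses the cut-and-paste argument of communication complexity \cite{KN} at every dyadic scale of the stream. The errors from the different scales add in squares. We use the standard fact \cite{DS} that the singular values of a $p\times t$ standard Gaussian matrix, $p\le t$, lie within $\sqrt p+x$ of $\sqrt t$ with probability at least $1-2e^{-x^2/2}$.

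\begin{proof}
The notation in this proof is local. By enlarging $C_0$, we may assume that $m$ and $n\gamma^2/m$ are as large as needed.

\emph{The matrices.} Let $d=m-1$, $n_0=\lceil100d/\gamma^2\rceil$ and $\alpha=\sqrt{1+4\gamma}$. Draw $\bv\zeta\sim N(0,I_d/n_0)$. Given $\bv\zeta$, draw independent vectors $\bv y_j\sim N(\bv\zeta,I_d)$, and let $\bv a_j=(\alpha,\bv y_j)$. Let $\bar{\bv y}$ be the mean of the $\bv y_j$, and let $S=n^{-1}\sum(\bv y_j-\bar{\bv y})(\bv y_j-\bar{\bv y})^T$. Call $A$ \emph{typical} if
\[
|\bar{\bv y}|\le\gamma/5,\qquad \|S-I\|\le\epsilon:=5\sqrt{d/n},\qquad \max_j|\bv y_j|^2\le Cm .
\]
By Gaussian concentration and $n\le2^m$, this has probability at least $0.995$. Also $\epsilon\le\gamma/10$. For typical $A$,
\[
\frac{AA^T}{n}=\begin{bmatrix}\alpha^2&\alpha\bar{\bv y}^T\\ \alpha\bar{\bv y}&S+\bar{\bv y}\bar{\bv y}^T\end{bmatrix}
\]
is within $\gamma/2$ of $\diag(\alpha^2,I)$ in spectral norm. Its leading eigenvalue $\lambda$ lies in $[1+4\gamma,1+4.5\gamma]$, and the others are at most $1+\gamma/2$. So typical matrices satisfy the conditions of the theorem.

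The law of $A$ and typicality are invariant under permutations of the columns. By averaging, it suffices to show that for each deterministic algorithm, with probability at least $0.08$, $A$ is typical and the error is as stated.

\emph{Sensitivity of the mode.} For typical $A$, the leading eigenvector can be written $(1,\bv x)$, with
\[
\lambda=\alpha^2+\alpha\bar{\bv y}^T\bv x,\qquad (\lambda I-S)\bv x=(\lambda/\alpha)\bar{\bv y},\qquad|\bv x|\le1 .
\]
Let $A'$ be typical with the same $\bar{\bv y}$, and let $\vartheta$ be the angle between the two leading modes. Then $|\bv x-\bv x'|\le2\sin\vartheta$ and $|\lambda-\lambda'|\lesssim\gamma|\bv x-\bv x'|$. Subtracting the eigenvector equations gives
\[
(S-S')\bv x=(\lambda-\lambda')(\bv x-\bar{\bv y}/\alpha)+(\lambda'I-S')(\bv x-\bv x'),
\]
so $|(S-S')\bv x|\lesssim\gamma\sin\vartheta$. We also have $(\lambda/\alpha)\bar{\bv y}=(\lambda-1)\bv x-(S-I)\bv x$. Multiplying this by $S-S'$ yields
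\begin{equation}\label{eq:sens}
|(S-S')\bar{\bv y}|\lesssim\gamma^2\sin\vartheta+m/n .
\end{equation}

\emph{Two streams with the same states.} Divide the beginning of the stream into blocks of sizes $c_i=2^{i-1}n_0$, $1\le i\le L$. Take $L$ maximal such that they contain at most $n/2$ columns. Then $L\gtrsim\log(n\gamma^2/m)$. Let $\omega_i$ be the memory state after block $i$.

Given its mean, a block is independent of $\bv\zeta$. We can therefore generate the stream as follows. First draw $\bv\zeta$. For each $i$ in turn, draw the block mean. Draw $\omega_i$ from its conditional law given this mean and $\omega_{i-1}$. Then draw two independent blocks $D_i,D_i'$ from the conditional law given the mean, $\omega_{i-1}$ and $\omega_i$. Finally, draw the remaining columns.

Let $A$ use the blocks $D_i$ and let $A'$ use the blocks $D_i'$, with the remaining columns in common. Both matrices have the original law. They have the same $\bar{\bv y}$, and the algorithm returns the same vector on both. Moreover,
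\[
n(S-S')=\sum_{i=1}^L\Delta_i,
\]
where $\Delta_i$ is the difference between the scatter matrices of $D_i$ and $D_i'$ about their common mean.

\emph{The memory does not determine a scatter matrix.} Condition on $\omega_{i-1}$ and the mean of block $i$. The scatter matrix of $D_i$ is $ZZ^T$, where $Z$ is a $d\times(c_i-1)$ standard Gaussian matrix. Let $Z_1,Z_2$ be two disjoint groups of $p=\lfloor d/2\rfloor$ rows of $Z$. The event $\mathcal A=\{Z_1Z_1^T\succeq c_iI/4\}$ has probability at least $0.999$.

Given $Z_1$ in this event, $Z_2Z_1^T$ has density at most $(\pi c_i/2)^{-p^2/2}$ on $\mathbb R^{p^2}$. A ball of radius $p\sqrt{c_i}/10$ in that space has volume at most $(2\pi ec_i/100)^{p^2/2}$. So for every fixed matrix $X$,
\[
\Pr\big(\mathcal A,\ |ZZ^T-X|\le p\sqrt{c_i}/10\big)\le(e/25)^{p^2/2}\le e^{-p^2}.
\]
Conditioning on a value of $\omega_i$ increases this probability by at most the reciprocal of the probability of that value. Take $X$ to be the scatter matrix of $D_i'$, and average over $\omega_i$ and $D_i'$. We obtain
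\[
\Pr\big(|\Delta_i|\le p\sqrt{c_i}/10\big)\le0.001+2^{m^2/5}e^{-p^2}\le0.002 .
\]

\emph{The past does not determine $\bar{\bv y}$.} Condition on both copies of the first $i$ blocks, which contain $(2^i-1)n_0$ columns. The posterior of $\bv\zeta$ depends only on the block means. It is Gaussian with covariance $I/(2c_i)$. At least half of the columns are still to come. Hence $\bar{\bv y}$ is conditionally Gaussian with covariance $vI$, where $v\ge1/(8c_i)$.

For a standard Gaussian vector $\bv g$, any $\bv b$, any matrix $\Delta$ and any $u>0$,
\[
\Ex e^{-u|\bv b+\Delta\bv g|^2}\le\det(I+2u\Delta^T\Delta)^{-1/2}\le(1+2u|\Delta|^2)^{-1/2}.
\]
Markov's inequality then gives $\Pr(|\bv b+\Delta\bv g|\le\beta|\Delta|)\le\sqrt e\,\beta$ for $\Delta\neq0$. Take $\beta=0.001$. It follows that $|\Delta_i\bar{\bv y}|\gtrsim m$ with probability at least $0.996$. With probability at least $0.992$, this holds for at least half of the indices, and then $\sum_i|\Delta_i\bar{\bv y}|^2\gtrsim m^2L$.

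\emph{Adding the scales.} Exchanging $D_i$ and $D_i'$ preserves the joint law and $\bar{\bv y}$, and changes the sign of $\Delta_i$ alone. For fixed vectors $\bv b_i$ and independent uniform signs, $\Ex|\sum\pm\bv b_i|^4\le3(\sum|\bv b_i|^2)^2$. The Paley--Zygmund inequality therefore gives
\[
\Pr\Big(\big|\textstyle\sum_i\Delta_i\bar{\bv y}\big|^2\ge\frac14\sum_i|\Delta_i\bar{\bv y}|^2\Big)\ge\frac3{16}.
\]
Thus, with probability at least $3/16-0.008-0.01>0.16$, both matrices are typical and $|(S-S')\bar{\bv y}|\gtrsim m\sqrt L/n$. Since $L$ is large, \eqref{eq:sens} gives $\sin\vartheta\gtrsim m\sqrt L/(n\gamma^2)$.

The sine of the angle is a metric on lines. So the common output has error at least $\frac12\sin\vartheta$ on one of the two matrices. They have the same law, which gives the required probability $0.08$.
\end{proof}

The matrices in Theorem~\ref{thm:low} satisfy \eqref{eq:hyp} with $k=1$ and $\mu=C_0m/n$. Fix $\eta>0$, and let $n$ be large with $\log n\le m\le\gamma^2n^{1-\eta}$. On this class of matrices, both theorems give the error
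\[
\frac{m\sqrt{\log n}}{n\gamma^2}
\]
up to factors depending only on $\eta$. Theorem~\ref{thm:up} has no restriction on the shape of $A$. Theorem~\ref{thm:low} extends to taller matrices by adding zero rows, with $m$ then denoting the number of nonzero rows.

\section{Conclusion}\label{sec:con}
For a matrix with a spectral gap and no dominant column, the sampling error is not a barrier to one-pass POD in random order. Correcting earlier merges, with blocks that first grow and then shrink, reduces the error from order $\sqrt\delta$ to order $\delta\sqrt\ell$ while storing $O(k)$ vectors. The same pass gives the singular values and the individual modes. For the leading mode, in the range stated above, the dependence on $m$, $n$ and $\gamma$ is optimal up to a constant, including the logarithm.

The algorithm needs bounds on $\gamma$ and $\mu$ in advance. We have not shown that the dependence on $k$ is optimal. We have also not optimised the constants or analysed rounding errors, so the upper bound counts stored numbers while the lower bound counts bits.

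\appendix
\section{Analysis of the starting procedure}\label{app}
We prove Proposition~\ref{prop:start}. Fix a small absolute constant $\alpha\le1/8$ before choosing $C_1$ and $C_2$. A \emph{sweep} is a group of $L$ consecutive blocks of $c$ columns. \textsc{Start} reads at most $q+1$ sweeps, that is, $(q+1)Lc=O(\nu\ell)$ columns. This is less than $n/2$. In the rest of the appendix, implied constants do not depend on $\alpha,C_1,C_2$. Put
\[
h=\frac1{C_2L\sqrt k},\qquad \omega=\sqrt k\,h+\frac{k\rho}{c}\le\frac2{C_2L}.
\]
Call a sweep \emph{calm} if $\|H(t)\|\le h$ at the start of each of its blocks. By Lemma~\ref{lem:samp}(b), the probability that one of the $q+1$ sweeps is not calm is $O(C_1C_2\sqrt{\delta\ell^2})$. This is as small as we wish.

Each sweep is short and fails with a small constant probability. Some of the $q$ sweeps may therefore fail. The random merge of $Q_{j-1}$ with $Q_j'$ limits the damage from these failures.

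\subsection{A single sweep}
Let $M_1,\dots,M_L$ be the block averages of $\bv x_j\bv x_j^T$ in a sweep. The algorithm multiplies by $S_i=\Gamma^{1/2}M_i\Gamma^{1/2}$. Write $\Pi=S_L\cdots S_1$, and define
\[
X(T)=\st I{T\Lambda^{1/2}},\qquad \Psi(T)=[\,-T\Lambda^{1/2}\ \ I\,].
\]
Start from $T_0$ with $|T_0|\le2\alpha$. Apply Lemma~\ref{lem:step} to $T_{i-1}$ and $N_i=(M_i-M)\left[\begin{smallmatrix}I\\T_{i-1}\end{smallmatrix}\right]$ to obtain $\Theta_i$, and set $T_i=\Theta_i\Lambda^{-1}$. Abandon the recursion if $|N_i|>\alpha/6$ or $|T_i|>1/4$. While it continues, $|\Theta_i|\le|T_{i-1}|+\alpha/2\le1/2$, and
\begin{equation}\label{eq:Krec}
S_i\cdots S_1X(T_0)=X(T_i)K_i,\qquad K_i=\Lambda^{1/2}(I+N_i')\Lambda^{1/2}K_{i-1},\qquad K_0=I .
\end{equation}
For an $m\times k$ matrix $Z$, put $J_i=\Psi(T_i)S_i\cdots S_1Z$. We have $I=X(T)U^T+U_\perp\Psi(T)$ and $\Psi(T_i)S_iX(T_{i-1})=0$. Hence
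\begin{equation}\label{eq:Jrec}
J_i=\big(\Lambda_\perp+[\,-\Theta_i\ \ I\,](M_i-M)U_\perp\big)J_{i-1}.
\end{equation}
Call the sweep \emph{regular for $T_0$} if the recursion is completed, $|\Theta_L|\le\alpha$ and $\|K_L^{-1}\|\le\sqrt k/\alpha$. This depends only on $T_0$ and the columns of the sweep.

\begin{lemma}\label{lem:sweep}
Condition on everything before the sweep, and let $T_0$ and $Z$ be determined by it. The probability that the sweep is calm but not regular for $T_0$ is $O(\alpha^2)$. If $\one$ indicates that it is calm and regular, then
\[
\Ex\,\one|J_L|^2\le e^{-\gamma L/2}|J_0|^2,\qquad \Ex\,\one\sum_{i=1}^L\cE(T_i)\le1 .
\]
\end{lemma}
\begin{proof}
Let $\one_i$ indicate that steps $1,\dots,i$ were completed and that $\|H\|\le h$ at the start of each of them. Condition on the past before block $i$, with $\one_{i-1}=1$ and $\|H\|\le h$. Put $f=(M_i-M)U_\perp J_{i-1}/|J_{i-1}|$. (If $J_{i-1}=0$, put $f=0$; the claim about $J_L$ is then trivial.) By Lemma~\ref{lem:samp}(a), the means and second moments of $N_i$ and $f$ are $O(\omega)$.

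On the event $|N_i|\le\alpha/6$, consider the three matrices
\[
T_i,\qquad \frac{K_{i-1}^{-1}\Lambda^{-1/2}(I+N_i')^{-1}}{|K_{i-1}^{-1}|},\qquad \frac{J_i}{|J_{i-1}|}.
\]
By Lemma~\ref{lem:step} and \eqref{eq:Jrec}, each has the form $X_0+X_1+X_2$. Here $X_0$ is determined by the past, $X_1$ is linear in $(N_i,f)$ with bounded coefficients, and $|X_2|\lesssim|N_i|(|N_i|+|f|)$. In the three cases, $|X_0|^2$ is at most $|T_{i-1}|^2-\cE(T_{i-1})$, $1$ and $1-\gamma$, respectively.

Each squared norm is thus at most $|X_0+X_1|^2+C(|N_i|^2+|f|^2)$. This majorant is nonnegative also outside the event, and its expectation is at most $|X_0|^2+O(\omega)$. Iterating the second and third bounds, with $C_2$ large, gives
\[
\Ex\,\one_L|K_L^{-1}|^2\le2k,\qquad \Ex\,\one_L|J_L|^2\le e^{-\gamma L/2}|J_0|^2 .
\]
Let $p$ be the probability that the recursion is abandoned because $|T_i|>1/4$, with $\|H\|\le h$ up to that step. Summing the first bound, and also iterating it with \eqref{eq:K}, gives
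\[
\frac p{16}+\sum_{i<L}\Ex\,\one_i\cE(T_i)\le4\alpha^2+O(L\omega),\qquad
\Ex\,\one_{L-1}|T_{L-1}|^2\le4\alpha^2(1-\gamma)^{L-1}+O(L\omega).
\]
The probability of abandoning because $|N_i|>\alpha/6$, with $\|H\|\le h$, is $O(L\omega/\alpha^2)$. In a completed recursion, $|T_{L-1}|\le\alpha/2$ implies $|\Theta_L|\le\alpha$. Choose $C_1,C_2$ so that $(1-\gamma)^{L-1}\le\alpha^2$ and $L\omega\le\alpha^4$. Markov's inequality gives the claimed probability. The last claim follows from the displayed sum and $\cE(T_L)\le\alpha^2$.
\end{proof}

\subsection{A series of sweeps}
Let $\Pi_j$ be the product for sweep $j$. Reversing the first $qLc$ columns gives another uniformly random order. Its sweeps have the products $\Pi_q^T,\dots,\Pi_1^T$. Lemma~\ref{lem:sweep} applies to that order too, with its own notion of calmness.

We define reference bases backwards, starting from $R_q=U=X(0)$. Given $R_j=X(T)$ with $|T\Lambda|\le\alpha$, call sweep $j$ \emph{good} if it is regular for $0$ and its reversal is regular for $T$. In that case \eqref{eq:Krec} gives
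\[
\Pi_j^TR_j=R_{j-1}K^{(j)},\qquad \|(K^{(j)})^{-1}\|\le\sqrt k/\alpha,
\]
with $R_{j-1}$ of the same form as $R_j$. If the sweep is not good, set $R_{j-1}=R_j$. The basis $R_j$ depends only on the columns of sweeps $j+1,\dots,q$, and on none of the Gaussian matrices. We track $z_j=\|(R_j^TQ_j)^{-1}\|$.

\emph{Effect of a good sweep.} If sweep $j$ is regular for $0$, let $\Psi_j=\Psi(T_L)$ for its forward recursion from $T_0=0$, and set $b_j=|\Psi_j\Pi_jQ_{j-1}|\sqrt k/\alpha$. Otherwise set $b_j=0$. By Lemma~\ref{lem:sweep}, the conditional expectation of $b_j$ on the calm event is at most
\[
\tau:=ke^{-\gamma L/4}/\alpha .
\]
For a good sweep, put
\[
X_j:=Q_j'(R_j^TQ_j')^{-1}=\Pi_jQ_{j-1}(R_{j-1}^TQ_{j-1})^{-1}(K^{(j)})^{-T}.
\]
Then $R_j^TX_j=I$ and $|\Psi_jX_j|\le b_jz_{j-1}$. The square matrix with block rows $R_j^T$ and $\Psi_j$ is within $\alpha$ of the identity. Therefore
\begin{equation}\label{eq:good}
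\|(R_j^TQ_j')^{-1}\|=\|X_j\|\le2(1+b_jz_{j-1}).
\end{equation}

\emph{Effect of a random merge.} Condition on all the columns and on $\Omega_0,\dots,\Omega_{j-1}$. Factor $R_j^T[\,Q_{j-1}\ Q_j'\,]$ as a square matrix times a matrix $O$ with orthonormal rows. The smallest singular value of the square factor is at least that of $R_j^TQ_{j-1}$, and at least that of $R_j^TQ_j'$. Hence
\begin{equation}\label{eq:merge}
z_j\le\chi_j\min\big\{\|(R_j^TQ_{j-1})^{-1}\|,\ \|(R_j^TQ_j')^{-1}\|\big\},\qquad
\chi_j=\sqrt2\,\|\Omega_j\|\,\|(O\Omega_j)^{-1}\| .
\end{equation}
The matrix $O\Omega_j$ is $k\times k$ standard Gaussian. The norm of its inverse exceeds $x$ with probability at most $2.35\sqrt k/x$ \cite{SST}. Also $\Ex\|\Omega_j\|\lesssim\sqrt k$. By Cauchy--Schwarz, the conditional expectation of $\chi_j^{1/4}$ is $O(k^{1/4})$. The same estimates show that $z_0\le Cm$ with probability at least $1-10^{-4}$. By induction, all the $z_j$ are finite almost surely.

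\emph{Combining the sweeps.} Let $a_j=b_j$ for a good sweep and $a_j=1$ otherwise, and put $y_j=a_jz_{j-1}$. By \eqref{eq:good} and \eqref{eq:merge}, $z_j\le2\chi_j(1+y_j)$. With $\chi_0=1$, this gives
\begin{equation}\label{eq:unroll}
y_q\le\sum_{l=1}^{q-1}p_l+p_qz_0,\qquad p_l=\prod_{j=q-l+1}^q2a_j\chi_{j-1}.
\end{equation}
On the event that all sweeps are calm in both orders, the following hold simultaneously for all $1\le l\le q$, apart from a total probability of $0.001$.
\begin{enumerate}[label=(\roman*)]
\item At most $l/2$ of the last $l$ sweeps are not good. Otherwise more than $l/4$ of them are irregular in one of the two orders. Successive conditioning in that order bounds the probability by $2\cdot2^l(C\alpha^2)^{l/4}$. The sum over $l$ is small when $\alpha$ is small.
\item The product of $1+b_j/\tau$ over the last $l$ sweeps is at most $C^l$. Indeed, its expectation on the calm event is at most $2^l$, and Markov's inequality applies.
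\item The product of $\chi_{j-1}$ over the last $l$ sweeps is at most $(Ck)^l$, by Markov's inequality for its fourth root.
\end{enumerate}
Take $C_1$ large enough that $\tau\le1$. We have $a_j\le\tau(1+b_j/\tau)$ for good sweeps, and $a_j\le1+b_j/\tau$ for the others. So $p_l\le(Ck\sqrt\tau)^l$. For any fixed $\alpha'\in(0,1)$, a large $C_1$ ensures that $Ck\sqrt\tau\le\alpha'/(2k)$. Since $(2k)^q\ge m$, \eqref{eq:unroll} gives $y_q\lesssim\alpha'$. We choose $\alpha'$ so that $y_q\le\alpha$.

By (i) with $l=1$, the last sweep is good. Since $R_q=U$, we have $\Psi_qX_q=\tan Q_q'-T_L\Lambda^{1/2}$, with $|T_L\Lambda^{1/2}|\le\alpha$. Thus $|\tan Q_q'|\le y_q+\alpha\le2\alpha$.

Finally, apply Lemma~\ref{lem:sweep} to sweep $q+1$ with $T_0=(\tan Q_q')\Lambda^{-1/2}$. If this sweep is regular, the output $Q$ spans $X(T_i)$ for the random index $i$. Then $B=\Theta_i$ has norm at most $1/2$, and $B\Lambda^{-1}=T_i$. The probability that the sweep is calm and regular but $\cE(T_i)>\gamma$ is at most $1/(\gamma L)\le1/C_1$. With the constants chosen as above, the total failure probability is below $0.005$. This proves Proposition~\ref{prop:start}.\qed

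\end{document}
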